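# Eliminating Cycles, Conditions and Induction with Auxiliary Folds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the universal property of fold proves the same equations as induction, even over abstract types that have arbitrary equational laws and no equality test. Take a simply typed λ-theory with inhabited types, natural numbers, tuples and all folds. If it is closed under the uniqueness rule for folds, then it contains every equation that follows from it in classical first-order logic with structural induction on arbitrary formulas. Function extensionality is available here as a rule, not as an axiom. The same holds for first-order theories with lists when induction is restricted to universal formulas.

It follows that the cyclic system CycleQ, with size-change traces and auxiliary folds, proves exactly these equations, provided that no cycle passes through extensionality. This gives CycleQ a categorical completeness theorem. The proviso and the auxiliary folds are both necessary. From three laws, a cycle through extensionality proves an equation that uniqueness cannot. Without auxiliary functions, no choice of lemmas lets CycleQ prove that a certain four-state tree automaton agrees with a copy of itself.

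## 1 Introduction

There are three common ways to prove an equation between functional programs. One can *calculate*, using the fact that a fold is the unique solution of its defining equations [4, 13]. One can build a *cyclic proof*, in which the goal is reused as a lemma and a global condition ensures progress. Or one can use *induction* in predicate logic, where the invariant may contain conditions, disjunctions and quantifiers.

The first two methods never leave the language of unconditional equations. That makes them simple, but it is unclear what the simplicity costs. The question arises directly for CycleQ, the cyclic system of Jones, Ong and Ramsay [14]. They attribute 23 of their tool's benchmark failures to proofs that need conditional equations internally. They regard such equations, and lemma discovery, as orthogonal to cyclic reasoning. They also conjecture that unrestricted use of their substitution rule subsumes structural induction.

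We show that nothing is lost if the prover may define auxiliary folds. If it may invent only lemmas, some inductive theorems are out of reach even for finite-state programs.

### 1.1 Uniqueness and Induction

Uniqueness of folds is often described as induction in another form. The standard arguments for this description need extra structure. The categorical argument forms the subtype of those $n$ for which $f\,n=g\,n$, so it needs equalisers or comprehension [11]. Goodstein's argument computes whether $f\,n=g\,n$, so it needs an equality test [9]. A simply typed program has neither at a type variable, at a function type, or at the computations of an abstract monad.

For example, let $A$ be an abstract type with $z:A$ and $p,q:A\to A$. Put $f\,n=p^n z$ and $g\,n=q^n z$, and assume the law $p(g\,n)=q(f\,n)$. Then $f\,n=g\,n$ by induction:
$$f(S\,n)=p(f\,n)=p(g\,n)=q(f\,n)=q(g\,n)=g(S\,n).$$
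The hypothesis is used once before the law and once after it. A direct appeal to uniqueness would require $q(g\,n)=p(g\,n)$, which is no easier than the goal. Our main result says that a calculation nevertheless always exists.

**Main theorem** (Theorem 5.2). *Let $E$ be any set of equations in a language with inhabited types, natural numbers, tuples and all folds. For any equation, the following are equivalent.*

1. *It follows from $E$ by equational reasoning and uniqueness of folds.*
2. *It has a CycleQ proof from $E$, with size-change traces, in which no cycle passes through extensionality.*
3. *It follows from $E$ by classical first-order logic, freeness of constructors and structural induction, with extensionality as a rule on proved equations.*

*In a higher-order language, (3) allows induction on every formula. In a first-order language, which must also have lists, it allows induction on universal formulas.*

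### 1.2 Programming the Rewrite Sequence

In the example, the induction describes a rewrite sequence from $p^n z$ to $q^n z$ that uses the law $2^n-1$ times. Elements of $A$ cannot be compared, but the expressions in this sequence can, since they have numerical codes. We therefore write a program that computes the $i$th expression and evaluates it. Consecutive values are provably equal, so uniqueness shows that the program is constant in $i$. Its first and last values are the two sides of the goal.

A classical proof with quantifiers does not describe a rewrite sequence so directly. We interpret such a proof in a term model, inside arithmetic, to show that a sequence exists. Known witnessing theorems then provide a program that finds it. These theorems are applied only to codes, where equality is decidable.

**Contributions.**

- We prove that induction is conservative over uniqueness of folds, in the two settings above, for arbitrary equational laws (Theorem 4.4).
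- We deduce that CycleQ with auxiliary folds, and with extensionality kept off cycles, is sound and complete for categories with initial algebras (Corollary 5.3).
- We show that a cycle through extensionality can exceed uniqueness of folds (Theorem 6.1).
- We show that without auxiliary functions, CycleQ does not subsume even one structural induction on a quantifier-free formula (Theorem 6.2).

**Outline.** Section 2 defines the three methods. Section 3 builds arithmetic and an evaluator from uniqueness alone. Section 4 eliminates induction, and Section 5 eliminates cycles. Section 6 gives the two counterexamples, and Section 7 discusses related work.

## 2 Preliminaries

We have *abstract types*, about which nothing is assumed, and *datatypes*. Datatypes are declared in finite mutually recursive blocks, with finitely many constructors. Each argument of a constructor has either a type from the same block or a type formed before that block. There is a datatype $\mathsf{Nat}$ with constructors $Z$ and $S$. For each finite list of types there is a tuple type, which is a datatype with one constructor.

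We treat two settings together.

- In the **first-order setting** there are no other types, and there is a list datatype over every type. Terms are built from variables and function symbols.
- In the **higher-order setting** types are also closed under $\to$, and terms under application and λ-abstraction. Lists are not required.

The function symbols are the constructors, the folds described next, and any other symbols we choose. **Every type is assumed to have a closed term**, which serves as a default value.

Fix a block, a result type for each datatype $d$ in it, and a suitably typed term $s_c(\bar y)$ for each constructor $c$. There are then symbols $\mathsf{fold}_d$ with the *fold equations*
$$\mathsf{fold}_d(c\,\bar y)\doteq s_c(\mathsf{fold}\,\bar y).$$
Here $\mathsf{fold}\,\bar y$ applies the appropriate fold to each $y_i$ whose type is in the block, and leaves the others unchanged. Any further free variables of $s_c$ are *parameters*. They are passed as extra arguments, which we suppress. The terms $s_c$ may themselves contain folds.

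**Definition 2.1.** A *theory* is a set of equations that contains the fold equations and is closed under reflexivity, symmetry, transitivity, substitution and replacement of equals. In the higher-order setting it must also contain the β-equations and be closed under
$$\frac{M\,x\doteq N\,x}{M\doteq N}\ (\mathsf{Ext})\qquad(x\text{ fresh}).$$
A theory is *calculational* if it is also closed under
$$\frac{h_d(c\,\bar y)\doteq s_c(h\,\bar y)\quad\text{for every constructor }c\text{ of the block}}{h_d(x)\doteq\mathsf{fold}_d(x)}\ (\mathsf{Uniq}),$$
where the $h_d(x)$ are terms, possibly with parameters, and $\bar y$ is fresh. We write $\mathrm{Cal}(E)$ for the least calculational theory containing $E$.

The set $E$ is arbitrary. It may include the clauses of a program and the laws of a type class.

**Definition 2.2.** A *preproof from $E$* is a finite graph. Each vertex carries a finite environment $\Gamma$ and an unordered equation over $\Gamma$. A leaf is an instance of reflexivity, of a member of $E$, of a fold equation or of β. Every other vertex follows from its successors by one of the rules
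$$\frac{\Delta\vdash M\doteq N\qquad\Gamma\vdash C[N\theta]\doteq P}{\Gamma\vdash C[M\theta]\doteq P}\ (\mathsf{Subst})$$
$$\frac{\Gamma,\bar y\vdash(M\doteq N)[c\,\bar y/x]\quad\text{for every constructor }c\text{ of }d}{\Gamma,x:d\vdash M\doteq N}\ (\mathsf{Case})$$
or, in the higher-order setting, by $(\mathsf{Ext})$. The context $C$ captures no variables. The first premise of $(\mathsf{Subst})$ is its *lemma*.

A *trace* follows a variable along a path. On an edge to a lemma, it may pass from $x$ to $y$ when $\theta(y)=x$. At $(\mathsf{Case})$, it may pass from $x$ to any $y_i$, and this counts as *progress*. On any edge that does not lead to a lemma, it may stay on a variable shared by the two environments.

A *cyclic proof* is a preproof in which every infinite path has a suffix carrying an infinitely progressing trace. We write $\mathrm{Cyc}(E)$ for the equations that have a cyclic proof in which no $(\mathsf{Ext})$ vertex lies on a cycle.

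This is CycleQ with the size-change condition [18] used by its implementation. We have added abstract types, laws and λ-terms. The reduction rule of [14] is recovered as $(\mathsf{Subst})$ with a program clause as its lemma. Extensionality belongs to the implementation in [14], but not to its four-rule calculus.

To define induction, we regard the language as a many-sorted first-order language with one sort for each type. In the higher-order setting we add application symbols and a constant for each closed term. A term $M$ with free variables $\bar x$ is then read as the constant $\lambda\bar x.M$ applied to $\bar x$.

**Definition 2.3.** An equation is an *inductive consequence* of a theory $\mathcal T$ if it is provable in classical first-order logic from:

- the universal closures of the equations in $\mathcal T$;
- injectivity and disjointness of constructors;
- simultaneous structural induction for each block, with parameters.

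Induction formulas are arbitrary in the higher-order setting. In the first-order setting they are *universal*, that is, of the form $\forall\bar y.\,\varphi$ with $\varphi$ quantifier-free. We write $\mathrm{Ind}(E)$ for the least theory that contains $E$ and all of its own inductive consequences.

Universal formulas include conditional equations with generalised variables. Note that there is no extensionality *axiom*.

## 3 Programming in a Calculational Theory

Throughout Sections 3 and 4 we fix a calculational theory $\mathcal T$. An assertion $M\doteq N$ means that this equation belongs to $\mathcal T$.

**Lemma 3.1.**

1. *(Primitive recursion.) Given terms $s_c(\bar y,\bar z)$, there are terms $h_d(x)$ with $h_d(c\,\bar y)\doteq s_c(\bar y,h\,\bar y)$. Any two such families are equal in $\mathcal T$.*
2. *(Cases.) If $M[c\,\bar y/x]\doteq N[c\,\bar y/x]$ for every constructor $c$ of the type of $x$, with $\bar y$ fresh, then $M\doteq N$.*
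3. *(Constancy.) If $g(S\,n)\doteq g(n)$ for a variable $n$, then $g(n)\doteq g(Z)$.*

*Proof.* For (1), let $F$ be the fold into pairs that rebuilds its argument in the first component and applies $s_c$ in the second. The first component of $F$ satisfies the same fold equations as the identity, so it is the identity. The second component is therefore a solution. If $h$ is any solution, then $x\mapsto(x,h(x))$ satisfies the fold equations of $F$, so $h$ is that second component.

For (2), both sides solve $h(c\,\bar y)\doteq N[c\,\bar y/x]$. Use default values for the other datatypes of the block and apply (1). For (3), both $g(n)$ and the constant $g(Z)$ solve $h(Z)\doteq g(Z)$ and $h(S\,n)\doteq h(n)$. ∎

At every type we can define $\mathsf{if}(Z,a,b)\doteq a$ and $\mathsf{if}(S\,n,a,b)\doteq b$. By (2), a context $K$ that captures no variables satisfies
$$K[\mathsf{if}(n,a,b)]\doteq\mathsf{if}(n,K[a],K[b]).\tag{1}$$
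A *definition by cases* on a number means a nested conditional choosing among finitely many alternatives. Numbers out of range choose the last one. Contexts distribute over such definitions by (1).

### 3.1 Arithmetic

Let $\mathrm{PRA}(\alpha)$ be quantifier-free primitive recursive arithmetic with an extra unary function symbol $\alpha$, which may occur in recursive definitions. We use three known results. In the last two, $t(d)$ is a term of $\mathrm{PRA}(\alpha)$.

- **Goodstein [9].** Encode each quantifier-free formula $\varphi$ over numerical equations by its usual characteristic term $\chi_\varphi$, with $0$ meaning true. Equational reasoning and uniqueness of primitive recursion derive the encodings of propositional logic, the equality and successor axioms, and the induction rule. They also make $s=s'$ and $\chi_{s=s'}=0$ interderivable. The derivations are schematic in the terms involved.
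- **Harrington and Parsons** ([20], [23, Chapter IX]; for function parameters see [1]). If $\mathsf{WKL}_0$ proves $\forall\alpha\,\exists d.\,t(d)=0$, then $\mathrm{PRA}(\alpha)$ proves $t(D)=0$ for some closed term $D$ of $\mathrm{PRA}(\alpha)$.
- **Gödel** ([8]; see [1] and [24, §3.5]). Suppose that $\mathsf{ACA}_0$ proves the same statement, or equivalently that Peano arithmetic with $\alpha$ proves $\exists d.\,t(d)=0$. Then the quantifier-free, weakly extensional system T proves $t(D)=0$ for a term $D$ with no free variable other than $\alpha$.

Let $\mathsf A$ be $\mathsf{WKL}_0$ in the first-order setting and $\mathsf{ACA}_0$ in the higher-order setting. Given a term $a(n):\mathsf{Nat}$, possibly with parameters, write $t[a]$ for the reading of $t$ in our language with $a$ in place of $\alpha$. This reading exists by Lemma 3.1(1).

**Lemma 3.2.**

1. *If $\mathrm{PRA}(\alpha)$ proves $s=t$, then $s[a]\doteq t[a]$.*
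2. *If $\mathsf A$ proves $\forall\alpha\,\exists d.\,t(d)=0$, then $t[a](D)\doteq Z$ for some term $D$.*

*Proof.* Part (1) is Goodstein's theorem together with Lemma 3.1(1). In the first-order setting, (2) follows from (1) and the theorem of Harrington and Parsons.

In the higher-order setting it suffices to check that $\chi_\varphi\doteq Z$ for each theorem $\varphi$ of T. The defining equations of T hold by β and Lemma 3.1(1), and $\mathcal T$ is closed under substitution. Goodstein's theorem handles the logical and arithmetical rules.

This leaves weak extensionality, which infers $\varphi\to r[s]=r[s']$ from $\varphi\to s\,\bar x=s'\,\bar x$ with $\bar x$ fresh. The premise gives $s\,\bar x\doteq\mathsf{if}(\chi_\varphi,s'\,\bar x,s\,\bar x)$. By (1) and $(\mathsf{Ext})$, we get $s\doteq\mathsf{if}(\chi_\varphi,s',s)$. Hence $r[s]\doteq\mathsf{if}(\chi_\varphi,r[s'],r[s])$, which yields the conclusion. ∎

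### 3.2 An Evaluator

Let $\Omega$ be a finite one-sorted signature. For each $f\in\Omega$, fix a primitive recursive coding function $\ulcorner f\urcorner(u_1,\dots,u_k)$. Choose these so that, provably in PRA, a function $\mathsf{sym}$ recovers the index of $f$, functions $\mathsf{arg}_j$ recover the $u_j$, and $u_j<\ulcorner f\urcorner(\bar u)$.

**Lemma 3.3.** *Let $U$ be a type. For each $f\in\Omega$, let $f^U(x_1,\dots,x_k):U$ be a term with $x_j:U$, possibly with parameters. Then there is a term $\mathsf{eval}(n):U$ such that, for variables $\bar u$,*
$$\mathsf{eval}(\ulcorner f\urcorner(\bar u))\doteq f^U(\mathsf{eval}\,u_1,\dots,\mathsf{eval}\,u_k).$$

*Proof.* There is a type of stacks over $U$ with $\mathsf{top}(\mathsf{push}(x,s))\doteq x$ and $\mathsf{pop}(\mathsf{push}(x,s))\doteq s$. In the first-order setting we use lists. In the higher-order setting we use $\mathsf{Nat}\to U$, where $\mathsf{push}$ and $\mathsf{pop}$ shift the sequence.

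Write $\mathsf{pop}^k$ for iteration on a variable $k$. Uniqueness gives $\mathsf{pop}^{S k}(s)\doteq\mathsf{pop}^k(\mathsf{pop}\,s)$. With truncated subtraction, put
$$\mathsf{read}(n,u,s)=\mathsf{top}(\mathsf{pop}^{\,n-S u}(s)).$$
Define $G(n,s)$ by cases on $\mathsf{sym}(n)$. The alternative for $f$ is $f^U$ applied to the terms $\mathsf{read}(n,\mathsf{arg}_j n,s)$. Let $\mathsf{tab}(Z)$ be a default stack, and put
$$\mathsf{tab}(S\,n)\doteq\mathsf{push}(G(n,\mathsf{tab}\,n),\mathsf{tab}\,n),\qquad\mathsf{eval}(n)=G(n,\mathsf{tab}\,n).$$

The term $g(k)=\mathsf{pop}^k(\mathsf{tab}(k+S\,u))$ satisfies $g(S\,k)\doteq g(k)$. By constancy,
$$\mathsf{top}(\mathsf{pop}^k(\mathsf{tab}(k+S\,u)))\doteq\mathsf{top}(\mathsf{tab}(S\,u))\doteq\mathsf{eval}\,u.$$
For $n=\ulcorner f\urcorner(\bar u)$, PRA proves $n=(n-S\,u_j)+S\,u_j$. Lemma 3.2(1) therefore gives $\mathsf{read}(n,u_j,\mathsf{tab}\,n)\doteq\mathsf{eval}\,u_j$. It also computes $\mathsf{sym}(n)$ and $\mathsf{arg}_j(n)$, and the claim follows. ∎

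## 4 Eliminating Induction

Suppose that the equation $M=N$ is an inductive consequence of $\mathcal T$. We show that it belongs to $\mathcal T$.

### 4.1 Reduction to One Sort

**Lemma 4.1.** *The equation $M=N$ is provable from finitely many equations of $\mathcal T$ and finitely many induction axioms for $\mathsf{Nat}$. In the first-order setting, the induction formulas are universal.*

*Proof.* First assume $Z\neq S\,Z$ as an extra axiom. Primitive recursion defines a selector for each constructor argument, and a test for each constructor with values $Z$ and $S\,Z$. Their equations imply injectivity and disjointness.

Quantifier-free induction gives $n=Z\vee n=S(\mathsf{pred}\,n)$. From this and the equations of PRA we obtain $\varphi\leftrightarrow\chi_\varphi=Z$ for each quantifier-free arithmetical $\varphi$. So all quantifier-free theorems of PRA are available.

By Lemma 3.1(2), a variable $x$ of any datatype equals the nested conditional that tests its constructor and rebuilds it from its selectors. Thus every element is provably a constructor application.

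Define $\mathsf{size}(c\,\bar y)\doteq1+\sum_j\mathsf{size}(y_j)$ by folds, taking the size to be $0$ at types that are not datatypes. Structural induction for formulas $\varphi_d$ now follows from induction on $n$ in
$$\bigwedge_d\forall x:d.\ \mathsf{size}(x)<n\to\varphi_d(x).$$
If the $\varphi_d$ are universal, this is equivalent to a universal formula.

Finally, $Z=S\,Z$ implies $M=\mathsf{if}(Z,M,N)=\mathsf{if}(S\,Z,M,N)=N$. The extra axiom can therefore be discharged by excluded middle. ∎

Fix such a proof, and regard the free variables of $M$ and $N$ as constants. Only finitely many types and symbols occur in the proof. Add $\mathsf{Nat}$, $Z$ and $S$ if necessary, and add an identity symbol $\mathsf{id}_\tau$ for each of these types. Forgetting the types gives a finite one-sorted signature $\Omega$.

Let $\mathcal E$ be the following finite set of $\Omega$-identities:

- each equation of $\mathcal T$ used in the proof, with every variable $x:\tau$ replaced by $\mathsf{id}_\tau(x)$;
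- $\mathsf{id}_\tau(f(\bar x))=f(\bar x)$, for each $f\in\Omega$ with result type $\tau$.

Any $\Omega$-algebra satisfying $\mathcal E$ gives a many-sorted structure, in which the sort $\tau$ is the set of fixed points of $\mathsf{id}_\tau$. These sets are nonempty, each operation takes values in the correct one, and the equations used in the proof hold.

We can also interpret $\Omega$ inside $\mathcal T$. Let $U$ be the tuple of the types under consideration. Let $\pi_\tau$ be its projections, and let $\iota_\tau$ insert an element into a tuple of defaults, so that $\pi_\tau(\iota_\tau x)\doteq x$. For a symbol $f$ with argument types $\tau_1,\dots,\tau_k$ and result type $\tau$, put
$$f^U(x_1,\dots,x_k)=\iota_\tau(f(\pi_{\tau_1}x_1,\dots,\pi_{\tau_k}x_k)).$$
These operations satisfy $\mathcal E$ in $\mathcal T$. Let $\mathsf{eval}$ be their evaluator from Lemma 3.3. Its parameters are the free variables of $M$ and $N$.

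### 4.2 Finding a Rewrite Sequence

The coding functions make $\mathbb N$ an $\Omega$-algebra. For an $\Omega$-term $L(\bar x)$, write $\ulcorner L\urcorner(\bar u)$ for its value in that algebra. Put $\mathsf{num}(0)=\ulcorner Z\urcorner$ and $\mathsf{num}(n+1)=\ulcorner S\urcorner(\mathsf{num}\,n)$.

The *basic pairs* are the following pairs of $\mathrm{PRA}(\alpha)$-terms, together with their mirror images:

- $(u,u)$;
- $(\ulcorner L\urcorner(\bar u),\ulcorner R\urcorner(\bar u))$, for each identity $L=R$ in $\mathcal E$;
- $(\ulcorner\mathsf{id}_{\mathsf{Nat}}\urcorner(u),\mathsf{num}(\alpha\,u))$.

In the last pair, $\alpha$ acts as an oracle. It gives a value to each numerical expression, including those that cannot be rewritten because they involve unknown functions. List the basic pairs as $(l_j(\bar u),r_j(\bar u))$.

Let a number $w$ code a symbol $f$, an argument position, and codes $w_i$ for the other arguments. By cases on the symbol and position, define
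$$\mathsf{frame}(w,u)=\ulcorner f\urcorner(w_1,\dots,u,\dots,w_k).$$
Writing $(c)_n$ for the $n$th entry of the sequence coded by $c$, define
$$\mathsf{plug}(0,c,u)=u,\qquad\mathsf{plug}(n+1,c,u)=\mathsf{frame}((c)_n,\mathsf{plug}(n,c,u)).$$
Every number $s$ codes a *step* $\langle j,\bar u,n,c\rangle$. Its two ends are
$$\mathsf{left}(s)=\mathsf{plug}(n,c,l_j(\bar u)),\qquad\mathsf{right}(s)=\mathsf{plug}(n,c,r_j(\bar u)),$$
where $l_j$ and $r_j$ are chosen by cases on $j$.

A *conversion* from $u$ to $v$ is a nonempty finite sequence of steps that starts at $u$ and ends at $v$, and in which the right end of each step is the left end of the next. Being the code of a conversion is primitive recursive in $\alpha$.

**Lemma 4.2.** *The theory $\mathsf A$ proves that, for every $\alpha$, there is a conversion from $\ulcorner M\urcorner$ to $\ulcorner N\urcorner$.*

*Proof.* Argue in $\mathsf A$, and suppose there is none. Convertibility is a $\Sigma^0_1$ relation. It is a congruence on the algebra of codes, because conversions can be reversed, concatenated and wrapped in a frame. It contains every instance of a basic pair, and it omits $(\ulcorner M\urcorner,\ulcorner N\urcorner)$.

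We need a *set* with these three properties. Each property is a family of constraints, and each constraint concerns finitely many pairs. Consider the binary strings that decide an initial segment of the pairs and violate no constraint whose code and pairs lie below the length of the string. They form a tree. Bounded $\Sigma^0_1$ comprehension, which is available in $\mathsf{RCA}_0$, supplies the initial segments of convertibility, so the tree is infinite. Weak König's lemma gives the required congruence $\equiv$.

The quotient by $\equiv$ satisfies $\mathcal E$, and so it gives a many-sorted structure as in Section 4.1. Each $\mathsf{num}(n)$ has sort $\mathsf{Nat}$. Conversely, each $u$ of that sort satisfies
$$u\equiv\ulcorner\mathsf{id}_{\mathsf{Nat}}\urcorner(u)\equiv\mathsf{num}(\alpha\,u).$$
The induction axiom for $\varphi$ therefore holds in this structure, by induction on $n$ in the statement that $\varphi$ holds of $\mathsf{num}(n)$. If $\varphi$ is universal, that statement is $\Pi^0_1$ in $\equiv$, and the induction is available in $\mathsf{WKL}_0$. In general it is arithmetical, and the induction is available in $\mathsf{ACA}_0$.

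Relativising our fixed finite proof to this structure gives $\ulcorner M\urcorner\equiv\ulcorner N\urcorner$, a contradiction. ∎

### 4.3 Running the Sequence

We now return to $\mathcal T$ and read $\alpha$ as the term $a(u)=\pi_{\mathsf{Nat}}(\mathsf{eval}\,u)$.

**Lemma 4.3.** *For a variable $s$, we have $\mathsf{eval}(\mathsf{left}\,s)\doteq\mathsf{eval}(\mathsf{right}\,s)$.*

*Proof.* We first check the basic pairs. For a pair arising from $\mathcal E$, apply Lemma 3.3 and the fact that the operations $f^U$ satisfy $\mathcal E$.

For the oracle pair, note that $\mathsf{eval}(\mathsf{num}\,n)$ and $\iota_{\mathsf{Nat}}(n)$ both start at $Z^U$ and are advanced by $S^U$. They are equal by uniqueness. Hence both members of the pair evaluate to $\iota_{\mathsf{Nat}}(\pi_{\mathsf{Nat}}(\mathsf{eval}\,u))$.

By equation (1), it follows that $\mathsf{eval}(l_j(\bar u))\doteq\mathsf{eval}(r_j(\bar u))$ even when $j$ is a variable.

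Define $\mathsf{act}(w,x)$ by the same cases as $\mathsf{frame}$, with alternatives $f^U(\mathsf{eval}\,w_1,\dots,x,\dots,\mathsf{eval}\,w_k)$. Equation (1) and Lemma 3.3 give
$$\mathsf{eval}(\mathsf{frame}(w,u))\doteq\mathsf{act}(w,\mathsf{eval}\,u).$$
Thus $\mathsf{eval}(\mathsf{plug}(n,c,l_j(\bar u)))$ and $\mathsf{eval}(\mathsf{plug}(n,c,r_j(\bar u)))$ agree at $n=Z$, and both satisfy
$$h(S\,n)\doteq\mathsf{act}((c)_n,h(n)).$$
They are equal by Lemma 3.1(1). Now substitute the components of $s$ for $j,\bar u,n,c$. ∎

**Theorem 4.4 (Conservativity).** *In either setting, a calculational theory contains all of its inductive consequences.*

*Proof.* Let $t(d)=0$ express that $d$ codes a conversion from $\ulcorner M\urcorner$ to $\ulcorner N\urcorner$. By Lemmas 4.2 and 3.2(2), there is a term $D$ with $t[a](D)\doteq Z$.

Let $\mathsf{step}(d,i)$ be the $i$th step of $d$ when $i<\mathsf{len}(d)$. Otherwise let it be a step with both ends $\ulcorner N\urcorner$. In $\mathrm{PRA}(\alpha)$, the hypothesis $t(d)=0$ implies
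$$\begin{aligned}
\mathsf{left}(\mathsf{step}(d,0))&=\ulcorner M\urcorner,\\
\mathsf{left}(\mathsf{step}(d,i+1))&=\mathsf{right}(\mathsf{step}(d,i)),\\
\mathsf{left}(\mathsf{step}(d,\mathsf{len}\,d))&=\ulcorner N\urcorner.
\end{aligned}$$
An implication $t(d)=0\to p=q$ gives the equation $\mathsf{if}(t(d),p,q)=q$. So by Lemma 3.2(1), all three equations hold in $\mathcal T$ with $D$ in place of $d$.

Put $g(i)=\mathsf{eval}(\mathsf{left}(\mathsf{step}(D,i)))$. The second equation and Lemma 4.3 give $g(S\,i)\doteq g(i)$. If $\tau$ is the type of $M$, then constancy and Lemma 3.3 give
$$\iota_\tau M\doteq\mathsf{eval}\ulcorner M\urcorner\doteq g(Z)\doteq g(\mathsf{len}\,D)\doteq\mathsf{eval}\ulcorner N\urcorner\doteq\iota_\tau N.$$
Applying $\pi_\tau$ yields $M\doteq N$. ∎

## 5 Eliminating Cycles

We use Lee's theorem on ranking functions [17] (see also [2]) in the following form. Suppose that a finite graph satisfies the trace condition of Definition 2.2. Then there are a number $\ell$ and, for each vertex $v$, a function $\rho_v:\mathbb N^{\Gamma_v}\to\mathbb N^\ell$ with two properties.

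- Each $\rho_v$ has a quantifier-free definition using $0$, $S$ and $\le$.
- Along an edge, the rank decreases lexicographically whenever the numbers assigned to the variables do not increase along traces and decrease at progress.

Lee's functions are built from minima and maxima of lexicographic tuples, which gives the first property.

**Lemma 5.1.** $\mathrm{Cyc}(E)\subseteq\mathrm{Cal}(E)$.

*Proof.* Put $\mathcal T=\mathrm{Cal}(E)$, and use induction on the number of $(\mathsf{Ext})$ vertices. Such a vertex lies on no cycle, so the proof reachable from its premise has fewer of them. Its premise, and hence its conclusion, is therefore in $\mathcal T$. We may thus assume that the proof has no $(\mathsf{Ext})$ vertices and that its leaves are in $\mathcal T$.

Write $e_v$ for the equation at $v$ and $\bar x$ for its environment. Consider the formula
$$\Phi(\bar n)=\bigwedge_v\forall\bar x.\ \rho_v(\mathsf{size}\,\bar x)=\bar n\to e_v,$$
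which is equivalent to a universal one.

Provably in first-order logic, an assignment that falsifies $e_v$ gives an assignment that falsifies a premise. At $(\mathsf{Case})$, follow the constructor of the value. At $(\mathsf{Subst})$, either the lemma fails under the values of $\theta$, or the other premise fails under the same assignment. Sizes are preserved along traces, except at progress, where they decrease. Hence the rank decreases. This last fact is a true universal statement about $0$, $S$ and $\le$, so it is a theorem of PRA, and it is available as in Lemma 4.1.

It follows that $\Phi$ holds everywhere, by lexicographic induction on $\mathbb N^\ell$. That principle follows from $\ell$ nested ordinary inductions. The outermost uses $\forall m<n_1\,\forall n_2\dots n_\ell.\ \Phi(m,n_2,\dots,n_\ell)$, and the inner ones keep the earlier coordinates as parameters. All these formulas are universal. So each $e_v$ is an inductive consequence of $\mathcal T$, and Theorem 4.4 applies. ∎

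**Theorem 5.2.** *In either setting, and for every $E$,*
$$\mathrm{Cal}(E)=\mathrm{Cyc}(E)=\mathrm{Ind}(E).$$

*Proof.* Theorem 4.4 gives $\mathrm{Ind}(E)\subseteq\mathrm{Cal}(E)$. Conversely, the conclusion of $(\mathsf{Uniq})$ follows from its premises by structural induction on the formulas $h_d(x)=\mathsf{fold}_d(x)$. So $\mathrm{Ind}(E)$ is calculational.

By Lemma 5.1, it remains to show that $\mathrm{Cyc}(E)$ is a calculational theory. The equational rules are derivable by $(\mathsf{Subst})$, and applying $(\mathsf{Ext})$ to a finished proof creates no cycle.

For $(\mathsf{Uniq})$, create a vertex $h_d(x)\doteq\mathsf{fold}_d(x)$ for each $d$ in the block, and apply $(\mathsf{Case})$ to $x$. The premises of the rule and the fold equations reduce each case to $s_c(h\,\bar y)\doteq s_c(\mathsf{fold}\,\bar y)$. Rewrite each recursive occurrence using the appropriate new vertex as a lemma, and finish by reflexivity. An infinite path either stays eventually within one of the given proofs, or has a progressing trace that passes repeatedly from $x$ to some $y_j$. ∎

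Calculational theories are the internal languages of categories in which the datatypes are initial algebras. By the usual correspondence between theories and categories [16], we obtain a semantic description of cyclic provability.

**Corollary 5.3 (Completeness).** *In the higher-order setting, an equation is in $\mathrm{Cyc}(E)$ exactly when it holds in every model of $E$ in a cartesian closed category whose datatypes are initial algebras. In the first-order setting, the same holds for categories with finite products and parametrised initial algebras.*

## 6 Limits of the Equivalence

### 6.1 Cycles through Extensionality

Work in the higher-order setting. Take an abstract type $A$ with symbols
$$f:\mathsf{Nat}\to A,\qquad s:A\to A,\qquad\mathsf{lim}:(\mathsf{Nat}\to A)\to A.$$
Write $s^i$ for iteration, and let $E$ consist of the three laws
$$s(f\,Z)\doteq f\,Z,\qquad f(S\,n)\doteq\mathsf{lim}(\lambda i.\,f\,n),\qquad s(f(S\,n))\doteq\mathsf{lim}(\lambda i.\,s^i(f\,n)).$$

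**Theorem 6.1.** *The equation $s(f\,n)\doteq f\,n$ has a cyclic proof from $E$ with $(\mathsf{Ext})$ on a cycle, but it is not in $\mathrm{Cal}(E)$.*

*Proof.* The cyclic proof has three main vertices:
$$0:\ s(f\,n)\doteq f\,n,\qquad1:\ \lambda i.\,s^i(f\,n)\doteq\lambda i.\,f\,n,\qquad2:\ s^i(f\,n)\doteq f\,n.$$
At 0, split on $n$. The zero case is a law, and the successor case follows from the other two laws and lemma 1. Vertex 1 follows from 2 by β and $(\mathsf{Ext})$. At 2, split on $i$, and in the successor case use lemma 2 and then lemma 0. A path that visits 0 infinitely often progresses on $n$. Every other infinite path progresses on $i$.

We now construct a calculational theory that contains $E$ but not the goal. Interpret each type by a set with reflexive, symmetric relations $\sim_r$, for $r\in\mathbb N$, that satisfy
$$x\sim_r y,\quad y\sim_{r'}z,\quad r<r'\quad\Longrightarrow\quad x\sim_{r'}z.\tag{2}$$
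By (2), the relations increase with $r$, and the ends of any finite $\sim_r$-path are related by $\sim_{r+1}$.

- Interpret $A$ as $\mathbb N^2$. Points with different first coordinates are unrelated. Put $(n,i)\sim_r(n,j)$ if $i=j$, or $r=n$ and $|i-j|\le1$, or $r>n$. Condition (2) holds because either $r'>n$, or else $r<n$ and $x=y$.
- Interpret datatypes by finite constructor trees. Two values are related when they have the same constructor and related arguments.
- Interpret $\sigma\to\tau$ by the functions that preserve every $\sim_r$. Put $F\sim_r G$ if $x\sim_{r''}x'$ implies $Fx\sim_{r''}Gx'$ for all $r''\ge r$. To check (2), suppose $F\sim_rG\sim_{r'}H$ and $x\sim_{r''}x'$ with $r''\ge r'>r$. Then $Fx\sim_rGx\sim_{r''}Hx'$, and (2) applies at $\tau$.

Put $f(n)=(n,0)$ and $s(n,i)=(n,i+1)$. If all values of $u$ have first coordinate $n$, let $\mathsf{lim}(u)$ be $(n+1,0)$ when their second coordinates are bounded, and $(n+1,1)$ otherwise. For any other $u$, let $\mathsf{lim}(u)=(0,0)$.

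These functions preserve each $\sim_r$. The only case to check is $\mathsf{lim}$ on related sequences with constant first coordinate $n$. If $r\le n$, their entries differ by at most one, so their limits are equal. If $r>n$, then $(n+1,0)\sim_r(n+1,1)$. By induction on terms, and on constructor trees for folds, every term now denotes a function of its environment that preserves each $\sim_r$.

Let $\mathcal T$ consist of the equations for which there is a single $r$ such that the two sides are $\sim_r$-related in every environment. It contains $E$, β and the fold equations, and it is closed under the equational rules.

For $(\mathsf{Ext})$, suppose that $Fx\sim_rGx$ for all $x$. Then $F\sim_{r+1}G$, by (2) and the fact that $G$ preserves the relations.

For $(\mathsf{Uniq})$, choose one $r$ for all the premises. Each $s_c$ maps $\sim_r$-paths to $\sim_r$-paths, one argument at a time. By induction on $x$, the values $h(x)$ and $\mathsf{fold}(x)$ are therefore joined by a finite $\sim_r$-path. So they are related by $\sim_{r+1}$.

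Thus $\mathcal T$ is calculational. But $(n,1)\sim_r(n,0)$ only when $r\ge n$, so the goal is not in $\mathcal T$. ∎

The same equation follows by ordinary induction from the extensionality axiom. That axiom therefore cannot be added to Definition 2.3 without falsifying Theorem 4.4.

### 6.2 Lemmas without Auxiliary Functions

The following automaton tests whether the red leaves of a tree are exactly the leaves of one proper subtree. Wildcards abbreviate the remaining constructor cases.

```haskell
data Tree = Red | Blank | Node Tree Tree
data Q    = R | B | One | Bad

run Red        = R
run Blank      = B
run (Node l r) = join (run l) (run r)

join R   R   = R
join B   B   = B
join R   B   = One
join B   R   = One
join One B   = One
join B   One = One
join _   _   = Bad

acc One = True
acc _   = False
```

Let $P$ consist of these definitions and a second copy in which `Q`, its constructors and the three functions are primed. The types `Tree` and `Bool` are shared. There are no other functions, and in particular no Boolean connectives.

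**Theorem 6.2.** *The equation $\mathsf{acc}(\mathsf{run}\,t)\doteq\mathsf{acc}'(\mathsf{run}'\,t)$ follows from $P$ by one structural induction on a quantifier-free formula. It has no first-order cyclic proof from $P$ that uses only the types and symbols of $P$, whatever lemmas are chosen.*

*Proof.* For the first claim, use the invariant $\bigvee_q(\mathsf{run}\,t=q\wedge\mathsf{run}'\,t=q')$.

Suppose there is a cyclic proof. By soundness, all its equations are valid in the standard model. Choose $m$ larger than the size of every term in it. Let $T$ be the complete binary tree of depth $m$, with distinct *marks* at its leaves, and let $Y$ be the set of marks.

*A model.* A *marked tree* is built from `Node`, `Red`, `Blank` and marks. For $X\subseteq Y$, let $t[X]$ replace the marks in $X$ by `Red` and the others by `Blank`. Call a function $\phi:\mathcal P(Y)\to Q$ *full* if $\phi(X)=\mathsf{One}$ exactly when $X$ is the set of leaves of a proper subtree of $T$. Define an algebra $\mathfrak A$ as follows.

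- `Tree` is the set of marked trees.
- `Q` is the set of functions $\mathcal P(Y)\to Q$, with pointwise constants and `join`. The value of $\mathsf{run}(t)$ is $X\mapsto\mathsf{run}(t[X])$.
- `Q'` and its operations are standard, and $\mathsf{run}'(t)$ is computed on $t[\varnothing]$.
- `Bool` has an extra element $*$. The value of $\mathsf{acc}(\phi)$ is $*$ if $\phi$ is full, and $\mathsf{acc}(\phi(\varnothing))$ otherwise.

The clauses of $P$ hold in $\mathfrak A$, and the goal fails at $t=T$. Evaluating at $\varnothing$ and sending $*$ to `False` is a homomorphism to the standard model. We call the image of an element its *standard part*.

*Claim.* If an equation of the proof fails under an assignment $\beta$, then it fails under an assignment with the same standard part in which every value is headed by a constructor.

Valid equations of type `Tree` or `Q` hold in $\mathfrak A$, since they hold at every $X$. Valid equations of type `Q'` hold as well. So the equation has type `Bool`. Its two sides have the same standard part, so exactly one of them is $*$.

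No function takes a Boolean argument. A valid equation with a Boolean variable as one side is therefore trivial. Hence the side with value $*$ is $\mathsf{acc}(e)$, where $e$ is full under $\beta$. The other side cannot be a constant or a term $\mathsf{acc}(e_2)$: by validity at each $X$, acceptance would be constant in the first case, and $e_2$ would be full in the second. So the other side is $\mathsf{acc}'(e')$.

That side contains no variable of type `Q`. By validity, the standard value of $\mathsf{acc}(e)$ does not depend on such variables. Keep the values of the tree variables occurring in $e$, and replace every other value by its standard part. Then $e$ remains full, and the equation still fails.

It remains to show that no tree variable in $e$ has a bare mark $y$ as its value. Suppose one does. Substitute the values into $e$ and expand `run`. This gives a `join`-term $w$ whose leaves are states and marks, with an occurrence of $y$ at depth less than $m$. Every mark occurs in $w$, because a full function distinguishes each singleton from $\varnothing$.

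By induction on terms, if a `join`-term over states evaluates to `One` and has a leaf `R`, then its `R`-leaves are exactly the leaves of one proper subterm. Apply this to the leaf sets $X_1\subsetneq\dots\subsetneq X_m$ of the proper subtrees of $T$ that contain $y$. For each $j$ we obtain a proper subterm of $w$ that contains our occurrence of $y$ and whose marks are exactly $X_j$. These $m$ subterms are distinct, so the occurrence has depth at least $m$. This contradiction proves the claim.

*An infinite path.* Start at the goal with $t=T$. At each vertex, adjust the assignment by the claim and move to a premise that fails. At $(\mathsf{Case})$ such a premise exists because the value is headed by a constructor. At $(\mathsf{Subst})$ it exists because $\mathfrak A$ is an algebra. Leaves never fail, so the path is infinite.

Along any trace, the size of the standard part is unchanged except at progress, where it decreases. No trace can progress infinitely often, contrary to the definition of a cyclic proof. ∎

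**Remark 6.3.** The function variables allowed in the λ-free syntax of [14] do not help. Replace each vertex by its finitely many instances in which every function variable becomes a symbol of $P$ partially applied to fresh variables. Each rule instance remains a rule instance, and traces of datatype variables are preserved. The result is a first-order proof.

## 7 Related Work and Conclusion

For theories whose only base type is the natural numbers, the conservativity in Theorem 4.4 is classical. Goodstein obtained quantifier-free induction from uniqueness [9], and the theorems of Gödel and Parsons remove quantifiers [8, 20]. We rely on all three. Diller and Nahm adapted Gödel's interpretation to undecidable atomic formulas [7], but their target system retains logical connectives. Lambek observed that uniqueness can be expressed by equations when each type has a Mal'cev operation (see Okada and Scott [19]). Hermida and Jacobs derive induction from initiality in the presence of comprehension [11].

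To our knowledge, conservativity was not previously known for arbitrary equational theories lacking this extra structure. The term model of Section 4.2 is Birkhoff's construction. Proving an evaluator correct and then computing with syntax is the method of reflection, as in Boyer and Moore's metafunctions [5]. The new points are that correctness along a rewrite sequence needs only uniqueness, and that the evaluator can serve as the oracle that makes induction true in the term model. Theorem 6.1 has an antecedent in Howard's proof that extensionality has no Dialectica interpretation [24, Appendix], although our model is different.

Cyclic and inductive proofs have mostly been compared in predicate logic. Simpson proved them equivalent for arithmetic [22], and Das related their quantifier complexity [6]. Berardi and Tatsuta separated them in a weaker language [3]. Grotenhuis and Otten translate abstract size-change proofs into well-founded induction [10], and the first step of Lemma 5.1 is a translation of the same kind. Closest to our setting, Shamkanov translates cyclic proofs in equational primitive recursive arithmetic into ordinary ones [21]. Equality is decidable there. Kuperberg, Pinault and Pous compare cyclic proofs with system T by the functions they define [15], whereas we compare the equations that are proved. Hetzl and Vierling prove unprovability results for clause set cycles [12], in the same spirit as Theorem 6.2.

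For CycleQ, our results settle the subsumption conjecture of [14] when structural induction is allowed to use formulas. Subsumption fails over the program's own signature, and it holds, in the settings of Section 2, once auxiliary folds are admitted. Conditional reasoning can thus be replaced by the invention of functions, but not in general by the invention of lemmas alone.

The folds we construct are far too large to guide proof search, and finding small ones is a separate problem. We also leave open whether cycles through extensionality add strength when $E$ is empty.
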